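\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}

\title{The critical dimension for planted clique recovery\\ in random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a random geometric graph of fixed dimension, even a single planted edge can be found. In an Erd\H{o}s--R\'enyi graph, all known efficient algorithms need a clique of order $\sqrt n$. We locate the transition for the spherical random geometric graph with $n$ vertices, dimension $d$ and edge density $1/2$. A planted edge can be recovered if and only if $d=o(n/\sqrt{\log n})$, and then polynomial time suffices. Cliques of growing size $k$ are governed, in every dimension, by the parameter $\kappa=\min\{1,d/n\}^2\log n$. Recovery is possible for $k\ge C\kappa$ and impossible for $k=o(\kappa)$. It takes polynomial time for $\log k\ge C\kappa$. For $\log k=o(\kappa)$, it is at least as hard as the planted clique problem in Erd\H{o}s--R\'enyi graphs of density $n^{-o(1)}$. If the latter problem is hard, a statistical--computational gap therefore opens at dimension $n/\sqrt{\log n}$.
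\end{abstract}

\section{Introduction}

The edges of a geometric network constrain one another. A link that was inserted artificially may contradict what the other links say about the positions of its endpoints, and this makes anomalies visible. The constraints weaken as the dimension of the underlying space grows. We ask how large the dimension can be before small anomalies disappear from view.

The standard model of an anomaly is a planted clique \cite{jerrum,kucera}. In the Erd\H{o}s--R\'enyi graph of density $1/2$, exhaustive search recovers a planted clique of size $k\ge(2+\varepsilon)\log_2n$. Vertex degrees recover it for $k\ge C\sqrt{n\log n}$ \cite{kucera}, and spectral methods for $k\ge c\sqrt n$ \cite{aks}. No polynomial-time algorithm is known for $k=o(\sqrt n)$.

Avrachenkov, Bobu, Litvak and Michielan \cite{ablm} posed the same problem for random geometric graphs of fixed dimension, and found a very different picture. Once the average degree is large enough, an algorithm based on common neighbours recovers even a single planted edge. They asked what happens when the dimension grows, pointing to the works \cite{dglu,bder} on spherical random geometric graphs. Dense graphs of this type are indistinguishable from Erd\H{o}s--R\'enyi graphs when $d\gg n^3$, and distinguishable when $d\ll n^3$ \cite{bder}. The phenomenon of \cite{ablm} must therefore end somewhere between bounded $d$ and $d=n^3$.

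We answer this question for the spherical model of density $1/2$. Planted edges are recoverable exactly when $d=o(n/\sqrt{\log n})$. Beyond that dimension, the order of the smallest recoverable clique is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Dimension & Any algorithm & Polynomial time\\
\hline
$d\ll n/\sqrt{\log n}$ & one edge & one edge\\
$n/\sqrt{\log n}\ll d\le n$ & $k\asymp (d/n)^2\log n$ & $\log k\asymp (d/n)^2\log n$\\
$d\ge n$ & $k\asymp\log n$ & $\log k\asymp\log n$\\
\hline
\end{tabular}
\end{center}
The lower bounds in the last column use a planted clique hypothesis for Erd\H{o}s--R\'enyi graphs (Hypothesis~\ref{hyp}). Everything else is unconditional. In particular, cliques of size $n^{o(1)}$ can be found in polynomial time whenever $d=o(n)$, and cliques of size $n^{C\delta^2}$ can be found when $d=\delta n$.

We know of no earlier recovery thresholds for planted cliques in the range $1\ll d=O(n)$. Bresler, Guo and Polyanskiy \cite{bgp} gave reductions between planted clique problems with independent and with dependent edges, where the dependence comes from added triangles. The reverse problem, a geometric graph hidden in an Erd\H{o}s--R\'enyi graph, is studied in \cite{bly,soh}. Our algorithm estimates latent inner products. Spectral estimators of these are analysed in \cite{ls,fz,mm}, where the average error is shown to vanish for $d$ up to $o(n/\log n)$. Mao and Zhang \cite{mz} proved that it cannot vanish for $d\gtrsim n$. An average error bound does not suffice here, since one badly estimated natural edge can be mistaken for the planted one. We construct an estimator whose errors have jointly Gaussian tails at the scale $d/n$, also in the presence of the clique.

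Section~\ref{sec:problem} defines the model and the algorithms, and Section~\ref{sec:analysis} states the results. The positive results are proved in Sections~\ref{sec:recovery} and~\ref{sec:rcn}, and the negative results in Section~\ref{sec:negative}. Section~\ref{sec:conclusion} lists open questions.

\section{Problem statement}\label{sec:problem}

Let $d=d_n\ge2$, and let $x_1,\dots,x_n$ be independent standard Gaussian vectors in $\RR^d$. Their directions are uniform on the sphere. Put
\[
w_{ij}=\sqrt d\,\frac{\ip{x_i}{x_j}}{|x_i|\,|x_j|}.
\]
The \emph{spherical random geometric graph} $G(n,d)$ has vertex set $[n]$ and joins $i$ to $j$ when $w_{ij}\ge0$. We call these edges \emph{natural}. The graph $G_k(n,d)$ is obtained by choosing an independent uniform $k$-subset $K\subset[n]$ and turning it into a clique. An algorithm \emph{recovers} $K$ if, given $G_k(n,d)$ and the parameters, it outputs $K$ with probability tending to one (w.h.p.). We write $G_k^{\rm ER}(m,q)$ for the Erd\H{o}s--R\'enyi graph with $m$ vertices, density $q$ and a planted $k$-clique. Running times are polynomial in $n$, with real arithmetic and Gaussian sampling allowed.

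\paragraph*{Well-posedness of the problem}
For bounded $k$, the planting may leave the graph unchanged with probability bounded away from zero, as noted in \cite{ablm}. We therefore treat two cases. In the first, $k\to\infty$ arbitrarily slowly. In the second, the \emph{planted edge problem}, $k=2$ and we condition on the event that $K$ is not a natural edge. This event has probability $1/2$.

\paragraph*{Notation}
Throughout,
\[
\delta=\min\{1,d/n\},\qquad \kappa=\delta^2\log n .
\]
We set $A_{ij}=1$ for edges of $G_k(n,d)$ and $A_{ij}=-1$ for non-edges. The matrix with rows $x_l$, $l\in B$, is $X_B$. Operator, Frobenius and $L^p$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. The standard normal distribution function is $\Phi$; it satisfies $\Phi(-u)\ge e^{-u^2}/4$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is always large enough. We use without comment standard facts on Gaussian concentration, the Poincar\'e inequality in Gaussian space and on spheres, and the singular values of Gaussian matrices \cite{ledoux,vershynin}.

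\subsection{Common Neighbours (CN) algorithm}

An edge with $w_{ij}<0$ must be planted. Any estimates $\hat w_{ij}$ thus lead to the following rule.

\begin{algorithm}[H]
\KwInput{The graph; estimates $\hat w_{ij}$; a level $\tau>0$}
Flag every edge $\{i,j\}$ with $\hat w_{ij}<-\tau$\;
\Return the set of endpoints of the flagged edges
\caption{Flagging}\label{alg:flag}
\end{algorithm}

\medskip
The simplest estimate adapts the common-neighbour idea of \cite{ablm}. It counts the vertices on which $i$ and $j$ agree:
\begin{equation}\label{eq:cn}
\hat w^{\rm CN}_{ij}=\sqrt d\,\sin\Big(\frac{\pi}{2(n-2)}\sum_{l\ne i,j}A_{il}A_{jl}\Big).
\end{equation}
Its error is of order $\sqrt{d/n}$. To reach the critical dimension we need order $d/n$.

\subsection{Refined Common Neighbours (RCN) algorithm}

Let $B\subset[n]$ be a set of reference vertices, and write $a_i=(A_{il})_{l\in B}$ for $i\notin B$. A \emph{predictor} on $B$ is a function
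\[
f(a,a')=d^{-1/2}\ip{\varphi(a)}{\bar\varphi(a')},
\]
where $\varphi,\bar\varphi$ are odd maps from $\RR^B$ to a Euclidean space of dimension at most $n$. Its estimate of $w_{ij}$ is $f(a_i,a_j)$. Define the smoothed signs
\[
\psi_s(u)=\sqrt{\pi(1+s^2)/2}\,\big(2\Phi(u/s)-1\big),\qquad \psi_0(u)=\sqrt{\pi/2}\,\operatorname{sign}u .
\]
They are normalised so that
\begin{equation}\label{eq:psi}
\EE\,\psi_s'(Z)=\sqrt{(1+s^2)/(v+s^2)}\qquad\text{for }Z\sim N(0,v),\ s>0.
\end{equation}
Put $\theta=\log^{-2}n$ and $\chi(u)=u-\psi_\theta(u)$. One round improves a predictor using at most $4N$ new vertices.

\begin{algorithm}[H]
\KwInput{A predictor $f$ on $B$; an integer $N$}
Except in the first round: take $N$ disjoint pairs $(i,j)$ of unused vertices, divide $f$ by the root mean square of $f(a_i,a_j)$ over these pairs, and add their vertices to $B$\;
Set $D_{ij}=\chi(f(a_i,a_j))+\sqrt{\pi/2}\,A_{ij}$ for distinct $i,j\notin B$\;
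Take disjoint sets $S,T$ of $N$ unused vertices each, and put $\mu=N/\sqrt d$\;
Let $U\operatorname{diag}(\sigma)V^{\top}$ be the part of the singular value decomposition of $D_{TS}$ with singular values in $[\mu/2,2\mu]$, and put $M=V\operatorname{diag}(\sigma)^{-1}U^{\top}$\;
\Return the predictor on $B\cup S\cup T$ whose estimate for $(i,j)$ is $D_{iS}MD_{Tj}$
\caption{One round of the RCN-algorithm}\label{alg:round}
\end{algorithm}

\medskip
The output is a weighted count of common neighbours, formed with $D$ in place of $A$. If $f$ has error $\epsilon$, then it predicts all but a fraction $O(\epsilon)$ of the signs, so the noise in $D$ has variance $O(\epsilon)$. The use of this residual comes from binary iterative hard thresholding in one-bit compressed sensing \cite{jlbb,matsumoto}, where the measurement vectors are known. The product $D_{iS}MD_{Tj}$ is a pseudoskeleton approximation \cite{gtz}.

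The full RCN-algorithm fixes $\ell$ disjoint groups of $\lfloor n/\ell\rfloor$ vertices, where $\ell$ is an absolute constant. Within each group it starts from $B=\varnothing$, $f=0$ and runs $O(\log\log\log n)$ rounds, taking unused vertices in a fixed order. The estimate $\hat w^{\rm RCN}_{ij}$ is the median of the $\ell$ resulting estimates; a group containing $i$ or $j$ contributes the value $0$. The values of $\ell$ and $N$ are given in Section~\ref{sec:final}.

\section{Analysis of the algorithms}\label{sec:analysis}

\subsection{Positive results}

The following tail bound drives all our recovery guarantees near the critical dimension.

\begin{theorem}[RCN-algorithm -- error tails]\label{thm:rcn}
There are constants $c_0>0$ and $C_2\ge1$ with the following property. Let $\log^{-2}n\le d/n\le c_0$, and fix the planted set $K$, with $k\le n^{1/4}$. There is an event $\Omega$ of probability $1-o(1)$ such that, for every set $\mathcal P$ of $r\le\log^3n$ pairs and every $1\le u\le\log^2n$,
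\[
\PP\Big(\Omega\cap\Big\{\sum_{e\in\mathcal P}|\hat w_e^{\rm RCN}-w_e|\ge C_2\,r\,u\,\delta\Big\}\Big)\le e^{-ru^2}.
\]
In particular, $\max_e|\hat w_e^{\rm RCN}-w_e|\le C_2\sqrt{3\kappa}$ w.h.p.
\end{theorem}

\begin{theorem}[Planted clique -- positive result]\label{thm:pos}
There is a constant $C_0$ such that the following holds for every $d=d_n\ge2$ and $k\to\infty$.
\begin{itemize}
\item[(i)] If $\log k\ge C_0\kappa$, then a polynomial-time algorithm recovers $K$.
\item[(ii)] If $k\ge C_0\kappa$, then a search over all $k$-subsets recovers $K$.
\end{itemize}
\end{theorem}

The two conditions have simple explanations. The smallest $w_{ij}$ inside $K$ is of order $-\sqrt{\log k}$, and the largest estimation error in the graph is of order $\sqrt\kappa$. So individual planted edges stand out when $\log k\gtrsim\kappa$. On the other hand, a false candidate for $K$ needs about $k^2$ errors of constant size. This has probability $\exp(-ck^2/\delta^2)$, which outweighs the $n^k$ candidates when $k\gtrsim\kappa$. Note that for $d=o(n)$, part (ii) recovers cliques of size $o(\log n)$, much smaller than the natural ones.

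\subsection{Negative results}

Both conditions have the right order. For the computational one we use the following assumption.

\begin{hypothesis}\label{hyp}
If $q\le1/2$, $q=m^{-o(1)}$ and $k=m^{o(1)}$, then no randomised polynomial-time algorithm recovers the planted clique in $G_k^{\rm ER}(m,q)$.
\end{hypothesis}

For constant $q$ this is a weak form of the usual planted clique conjecture. We need it with $q\to0$, and we do not derive that case from the constant one. The fastest algorithms that we know in this range take time $m^{\Theta(\log m/\log(1/q))}$.

\begin{theorem}[Planted clique -- negative result]\label{thm:neg}\leavevmode
\begin{itemize}
\item[(i)] For all $d,k\ge2$, every estimator $\hat K$ satisfies $\PP(\hat K=K)\le Ck/\kappa+o(1)$.
\item[(ii)] Let $k\to\infty$, $\log k=o(\kappa)$ and $m=\lfloor n^{1/10}\rfloor$. For some $q=m^{-o(1)}$ with $q\le1/2$, a randomised polynomial-time algorithm transforms $G_k^{\rm ER}(m,q)$, with planted clique $K'$, into a graph $G'$ on $[n]$ and an injection $\iota:[m]\to[n]$ such that
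\[
d_{\rm TV}\big((G',\iota(K')),\,(G_k(n,d),K)\big)\to0 .
\]
Hence, under Hypothesis~\ref{hyp}, no polynomial-time algorithm recovers $K$.
\end{itemize}
\end{theorem}

For a single edge the answer is complete and needs no hypothesis.

\begin{theorem}[Planted edge -- critical dimension]\label{thm:edge}
In the planted edge problem:
\begin{itemize}
\item[(i)] if $d=o(n/\sqrt{\log n})$, then a polynomial-time algorithm recovers the edge;
\item[(ii)] if $d\ge\varepsilon n/\sqrt{\log n}$ for a fixed $\varepsilon>0$, then every estimator fails with probability bounded away from zero;
\item[(iii)] if $d\gg n/\sqrt{\log n}$, then every estimator fails w.h.p.
\end{itemize}
\end{theorem}

\section{Proofs of the recovery guarantees}\label{sec:recovery}

In this section we take Theorem~\ref{thm:rcn} as given. Since $w_{12}$ is distributed as $\sqrt d\,g_1/|g|$ for a standard Gaussian vector $g$, we have, for $u>0$,
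\begin{equation}\label{eq:w}
\PP(|w_{12}|\le u)\le Cu,\qquad \PP(w_{12}<-u)\ge\tfrac14e^{-4u^2}-e^{-d/2}.
\end{equation}
By rotation invariance, for fixed $i$ the variables $w_{ij}$, $j\ne i$, are independent.

\begin{lemma}\label{lem:cn}
If $k\ge5\sqrt{n\log n}$, then w.h.p.\ $K$ consists of the $k$ vertices of largest degree. Otherwise, $\max_e|\hat w_e^{\rm CN}-w_e|\le C\sqrt{(d/n)\log n}$ w.h.p.
\end{lemma}

\begin{proof}
The first part is the argument of \cite{kucera}. Degrees are distributed as ${\rm Bin}(n-1,\frac12)$ outside $K$ and as $k-1+{\rm Bin}(n-k,\frac12)$ inside $K$. By Hoeffding's inequality, all are within $\sqrt{n\log n}$ of their means w.h.p., and the two means differ by $(k-1)/2$.

For the second part, condition on $x_i,x_j$. Before planting, the terms $A_{il}A_{jl}$ are independent with mean $\frac2\pi\arcsin(w_{ij}/\sqrt d)$. Planting changes their sum by at most $2k$. Hoeffding's inequality and a union bound finish the proof, because the sine is $1$-Lipschitz.
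\end{proof}

Suppose that $\max_e|\hat w_e-w_e|\le\tau$. Then Algorithm~\ref{alg:flag} flags no natural edge, and it flags every pair $e\subset K$ with $w_e<-2\tau$.

\begin{proof}[Proof of Theorem~\ref{thm:edge}(i)]
Use $\hat w^{\rm CN}$ if $d<n/\log^2n$, and $\hat w^{\rm RCN}$ otherwise. In both cases we can take $\tau\to0$. By \eqref{eq:w}, the planted edge has $w_K<-2\tau$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
(i) By Lemma~\ref{lem:cn} we may assume $k<5\sqrt{n\log n}$. Put $\beta=\PP(w_{12}<-2\tau)$. The probability that some $i\in K$ has no $j\in K$ with $w_{ij}<-2\tau$ is at most $k(1-\beta)^{k-1}$. It therefore suffices to have $\beta\ge k^{-1/2}/5$.

If $d<n/\log^2n$, then $\hat w^{\rm CN}$ gives $\tau\to0$ and $\beta\to1/2$. Otherwise, by \eqref{eq:w}, it suffices to have $32\tau^2\le\log k$. The assumption forces $\delta\le C_0^{-1/2}$, so $d/n\le c_0$ for large $C_0$. If $k>n^{1/4}$, then $\hat w^{\rm CN}$ gives $\tau^2=C\delta\log n\le4CC_0^{-1/2}\log k$. If $k\le n^{1/4}$, then $\hat w^{\rm RCN}$ gives $\tau^2=3C_2^2\kappa\le3C_2^2C_0^{-1}\log k$. Both bounds are sufficient when $C_0$ is large.

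(ii) If $d<n/\log^2n$, then $\kappa\to0$ and part (i) applies. Let $d\ge n/\log^2n$.

Suppose first that $k\ge20\log n$. By Hoeffding's inequality, w.h.p.\ no vertex outside $K$ has more than $3k/4$ neighbours in $K$. Any other $k$-clique then contains a natural clique of size $k/4\ge5\log n$. But for $d\gg\log^3n$, the clique number of $G(n,d)$ is $(2+o(1))\log_2n$ w.h.p.\ \cite{dglu}. So $K$ is the only $k$-clique.

Now let $k<20\log n$. Then $\delta^2\le20/C_0$, and Theorem~\ref{thm:rcn} applies. Call a pair \emph{wrong} if $|\hat w_e^{\rm RCN}-w_e|>1/4$. Take $u=1/(4C_2\delta)$. For $r\le k^2$ given pairs, the probability that $\Omega$ holds and all of them are wrong is at most $n^{-Er/k}$, where $E=C_0/(16C_2^2)$. For large $C_0$, the following hold w.h.p.
\begin{itemize}
\item[(a)] Every vertex forms fewer than $k/20$ wrong pairs with vertices of $K$. The union bound is $n2^kn^{-E/20}$.
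\item[(b)] Every $k$-set contains fewer than $k^2/800$ wrong pairs. The union bound is $n^k2^{k^2}n^{-Ek/800}$.
\item[(c)] Every $i\in K$ has $w_{ij}<-1/2$ for at least $k/5$ vertices $j\in K$. This follows from Hoeffding's inequality, since $\PP(w_{12}<-1/2)\to\Phi(-1/2)>0.3$.
\end{itemize}
Flag edges at level $\tau=1/4$, and search for a $k$-set on which the flagged edges have minimum degree at least $k/10$. By (a) and (c), $K$ qualifies. Suppose that $K_1\ne K$ also does. All flagged edges at a vertex $j\in K_1\setminus K$ are natural, hence wrong. By (a), more than $k/20$ of them stay inside $K_1\setminus K$. This set therefore has more than $k/20$ vertices and more than $k^2/800$ wrong pairs, contradicting (b).
\end{proof}

\section{Proofs for the RCN-algorithm}\label{sec:rcn}

We work under the assumptions of Theorem~\ref{thm:rcn}, so $d\le n\le d\log^2n$. We first show that inner products of Lipschitz images of Gaussian vectors behave like Gaussian variables. We then approximate predictors by such inner products, and use this to analyse one round. Below, $x,x'$ are new independent standard Gaussian vectors, and $W(x,x')=\ip{x}{x'}/\sqrt d$.

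\subsection{Lipschitz kernels}

For $L\ge1$, an \emph{$L$-kernel} is a function $H(x,x')=\ip{F(x)}{\bar F(x')}/\sqrt d$, where $F,\bar F$ are odd $L$-Lipschitz maps from $\RR^d$ to a Euclidean space. For instance, $W$ is a $1$-kernel. Note that $|F(x)|\le L|x|$ and, by the Poincar\'e inequality, $\EE FF^\top\preceq L^2I$. Central limit theorems for inner products of log-concave vectors are studied in \cite{jlv,liu}, in the latter through Stein kernels. We need a joint version for $L$-kernels.

\begin{lemma}\label{lem:stein}
Take a family of independent standard Gaussian vectors in $\RR^d$. Let each of $H_0,\dots,H_r$ be an $L$-kernel evaluated at two distinct members of the family. Let $h\in C^2(\RR^r)$ have polynomially bounded derivatives, and evaluate $h$ and its derivatives at $(H_1,\dots,H_r)$. For $p\ge2$ and $p'=p/(p-1)$,
\[
\Big|\EE[H_0h]-\sum_{i=1}^r\EE[H_0H_i]\,\EE[\partial_ih]\Big|\le\frac{CpL^6}{\sqrt d}\Big(\sum_i\|\partial_ih\|_{p'}+\sum_{i,j}\|\partial_{ij}h\|_{p'}\Big).
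\]
\end{lemma}

\begin{proof}
Write $H_0=\ip{F(x)}{\bar F(x')}/\sqrt d$, and let $J_F$ be the Jacobian of $F$. Put $\tilde x=tx+\sqrt{1-t^2}\,x''$, where $t$ is uniform on $[0,1]$ and $x''$ is a new Gaussian vector. We use the covariance identity \cite{bgh} and the $L^p$ Poincar\'e inequality: for a centred function $g$,
\[
\EE[g(x)g_1(x)]=\EE\ip{\nabla g(\tilde x)}{\nabla g_1(x)},\qquad \|g\|_p\le C\sqrt p\,\big\||\nabla g|\big\|_p .
\]
The identity gives
\[
\EE[H_0h]=\sum_i\EE[\Gamma_i\,\partial_ih],\qquad \Gamma_i=d^{-1/2}\bar F(x')^\top J_F(\tilde x)\nabla_xH_i .
\]
If $x$ is not an argument of $H_i$, then $\Gamma_i=0=\EE[H_0H_i]$. Otherwise let $z_i$ be its other argument, so that $|\nabla_xH_i|\le L^2|z_i|/\sqrt d$. If $z_i$ is not $x'$, then again $\EE[H_0H_i]=0$. In this case $\Gamma_i$ is odd in $x'$ and $|\nabla_{x'}\Gamma_i|\le L^4|z_i|/d$, so $\|\Gamma_i\|_p\le CpL^4/\sqrt d$.

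It remains to treat $H_i=\ip{F_i(x)}{\bar F_i(x')}/\sqrt d$. Put
\[
\Sigma=\EE\bar F\bar F_i^\top,\quad \Gamma_i'=\tfrac1d\operatorname{tr}\big(J_F(\tilde x)J_{F_i}(x)^\top\Sigma^\top\big),\quad \Gamma_i''=\tfrac1dF(x)^\top\Sigma F_i(x).
\]
Then $\|\Sigma\|\le L^2$, the average of $\Gamma_i$ over $x'$ is $\Gamma'_i$, and $\EE\Gamma_i''=\EE[H_0H_i]$. Since $|\nabla_{x'}\Gamma_i|\le2L^4|x'|/d$ and $|\nabla_x\Gamma_i''|\le2L^4|x|/d$,
\[
\|\Gamma_i-\Gamma_i'\|_p+\|\Gamma_i''-\EE[H_0H_i]\|_p\le CpL^4/\sqrt d .
\]
Applying the covariance identity to each coordinate of $F$ yields
\[
\EE[\Gamma_i''\partial_ih]=\EE[\Gamma_i'\partial_ih]+\frac1d\sum_j\EE\big[\partial_{ij}h\;(\Sigma F_i(x))^\top J_F(\tilde x)\nabla_xH_j\big].
\]
The $j$th term contributes at most $L^6d^{-3/2}\,\EE[|x||z_j||\partial_{ij}h|]$ in absolute value. H\"older's inequality completes the proof.
\end{proof}

From now on, $L=n^{1/200}$ and $\eta=n^{-1/1000}$.

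\begin{lemma}\label{lem:gauss}
Let $H,H_1,H_2$ be $L$-kernels.
\begin{itemize}
\item[(a)] Let $(Z_1,Z_2)$ be centred Gaussian with the covariance of $(H_1,H_2)(x,x')$. If the second and third derivatives of $h$ are bounded by $L$, then $|\EE h(H_1,H_2)-\EE h(Z_1,Z_2)|\le n^{-1/4}$.
\item[(b)] Let $Y$ be a sum, with arbitrary fixed signs, of the values of $H$ on $r$ distinct unordered pairs from an independent standard Gaussian family. If $p\ge4$ is even and $pr=n^{o(1)}$, then $\|Y\|_p\le C\sqrt{pr}\,\|H\|_2+n^{-1/8}$.
\item[(c)] Let $h_1,h_2$ be odd with $|h_i'|,|h_i''|\le L$, and put
\[
R=\sum_{i=1,2}\big(h_i(H_i)-\EE[h_i'(H_i)]\,H_i\big).
\]
Then $x\mapsto R(x,\cdot)\in L^2$ is $4L^3/\sqrt d$-Lipschitz, and
\[
\EE\ip{R(x,\cdot)}{R(x',\cdot)}_{L^2}^2\le n^{-1/4}/d .
\]
The same holds with the two arguments of $R$ exchanged.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $Z$ independent of $\mathbf H=(H_1,H_2)$. The derivative in $s$ of $\EE h(\sqrt s\,\mathbf H+\sqrt{1-s}\,Z)$ equals $\frac12\sum_i\EE[(H_i/\sqrt s-Z_i/\sqrt{1-s})\partial_ih]$. Apply Lemma~\ref{lem:stein}, given $Z$, to the first part, and Gaussian integration by parts to the second. The main terms cancel, leaving $O(L^7/\sqrt d)$.

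(b) The terms of $Y$ are uncorrelated, by oddness. Apply Lemma~\ref{lem:stein} with $h=Y^{p-1}$ and each term in turn as $H_0$. With $y=\|Y\|_p$ and $\zeta=C(pr)^3L^6/\sqrt d\le n^{-2/5}$, this gives
\[
y^p\le pr\|H\|_2^2\,y^{p-2}+\zeta(y^{p-2}+y^{p-3}).
\]
Hence $y\le(2pr\|H\|_2^2+2\zeta)^{1/2}+(2\zeta)^{1/3}$.

(c) For an $L$-kernel, the map $x\mapsto H(x,\cdot)\in L^2$ is $L^2/\sqrt d$-Lipschitz, because $\EE\bar F\bar F^\top\preceq L^2I$. This gives the first claim. Put $L_1=4L^3$, and let $R(x,x')=\sum_a\sigma_au_a(x)v_a(x')$ be the singular value decomposition. For any $j$, the maps $(\sqrt d\,\sigma_au_a)_{a\le j}$ and $(\sqrt d\,\sigma_av_a)_{a\le j}$ are odd and $L_1$-Lipschitz. The Poincar\'e inequality then gives $\sqrt d\,\sigma_a\le L_1$. It follows that $H_0=d\sum_{a\le j}\sigma_a^3u_a(x)v_a(x')$ is an $L_1^2$-kernel. By Lemma~\ref{lem:stein},
\[
d\sum_{a\le j}\sigma_a^4=\EE[H_0R]\le CL^{37}/\sqrt d\le n^{-1/4}.
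\]
Let $j\to\infty$. The expectation in the statement equals $\sum_a\sigma_a^4$.
\end{proof}

\subsection{Regular predictors}

Fix $X_B$ and a predictor $f$ on $B$. Let $y(x)=(\operatorname{sign}\ip{x}{x_l})_{l\in B}$, and let $y^+(x)$ be the same vector with its coordinates in $K$ set to $1$. Thus $a_i=y(x_i)$ for $i\notin K$, and $a_i=y^+(x_i)$ for $i\in K$. The \emph{error} of $f$ is $\|f(y(x),y(x'))-W(x,x')\|_2$. We call $f$ \emph{$\Lambda$-regular} if
\begin{itemize}
\item $\varphi$ and $\bar\varphi$ are $\Lambda$-Lipschitz;
\item the second moment matrices of $\varphi(y(x))$ and $\bar\varphi(y(x))$ are at most $\Lambda^2I$;
\item $\|X_B\|\le\Lambda\sqrt n$, and $|x_l|\ge\sqrt d/2$ for all $l\in B$.
\end{itemize}
We will always have $\log n\le\Lambda\le e^{\sqrt{\log n}}$, so that $\Lambda^C=n^{o(1)}$. Call $(x,x')$ \emph{typical} if both norms lie in $[\sqrt d/2,2\sqrt d]$ and the cosine $t$ of their angle satisfies $|t|\le\log n/\sqrt d$. This fails with probability at most $e^{-c\log^2n}$.

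\begin{lemma}\label{lem:smooth}
Let $f$ be $\Lambda$-regular, and put $y^s(x)=(2\Phi(W(x,x_l)/s)-1)_{l\in B}$. Then $H(x,x')=f(y^\eta(x),y^{\eta^3}(x'))$ is an $(L/2)$-kernel, and for all $\tilde y,\tilde y'\in\{y,y^+\}$,
\[
\EE\big(f(\tilde y(x),\tilde y'(x'))-H(x,x')\big)^2\le n^{-c}.
\]
This also holds conditionally on any typical values of $|x|,|x'|,t$.
\end{lemma}

\begin{proof}
The map $y^s$ is odd and $\Lambda^C/s$-Lipschitz, so $H$ is an $(L/2)$-kernel. On the cube $[-1,1]^B$, the maps $\varphi,\bar\varphi$ are bounded by $\Lambda^C\sqrt d$. Atypical pairs thus contribute a negligible amount, and it is enough to prove the conditional bound.

Put $F=\varphi(y)$, $F^+=\varphi(\tilde y)-F$ and $F^*=\varphi(y^\eta)$, as functions of $x$. Define $\bar F,\bar F^+,\bar F^*$ in the same way as functions of $x'$, using $\eta^3$. Then $\sqrt d\,(f-H)$ equals
\[
\ip{F^+}{\bar F^+}+\ip{F^+}{\bar F}+\ip{F}{\bar F^+}+\ip{F-F^*}{\bar F}+\ip{F^*}{\bar F-\bar F^*}.
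\]
We have $|F^+|,|\bar F^+|\le2\Lambda\sqrt k$, so the first term is at most $4\Lambda^2n^{1/4}$ in absolute value.

Condition for now only on the two norms. Each $W(x,x_l)$ has a bounded density, so $\EE|y-y^s|^2\le Csn$. The second moment matrices of $F,\bar F$ are at most $\Lambda^2I$, and that of $F^*$ is at most $\Lambda^C\eta^{-2}I$ by the Poincar\'e inequality on the sphere. Each of the last four terms therefore has mean square at most $\Lambda^C\eta d$.

Next we condition on $t$ as well. Each of these four terms has the form $\ip{u(x)}{v(x')}$, with at least one of $u,v$ odd, and $\EE|u|^4\,\EE|v|^4\le\Lambda^C\eta d^4$. Expand $uu^\top$ and $vv^\top$ in spherical harmonics. By the Funk--Hecke formula and Laplace's integral \cite{ah},
\[
\EE[\ip uv^2\mid t]=\sum_{j\ge0}P_j(t)\ip{(uu^\top)_j}{(vv^\top)_j}_{L^2},\qquad P_j(t)=\EE\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^j,
\]
where $\omega$ is one coordinate of a uniform unit vector in $\RR^{d-1}$. The term $j=0$ was bounded above. The term $j=1$ vanishes, since $uu^\top$ or $vv^\top$ is even. For $j\ge2$ we have $|P_j(t)|\le t^2+1/(d-1)$. By Cauchy--Schwarz, these terms add at most $\Lambda^C\sqrt\eta\,d$.
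\end{proof}

\begin{lemma}\label{lem:round}
There is a constant $C_1$ with the following property. Let $f$ be $\Lambda$-regular with error at most $\epsilon\in[\theta,1/2]$, or let $f=0$ and $\epsilon=1$ in the first round. Let $N\ge C_1d$. With probability at least $1-n^{-c}$ over the new vertices, the output of Algorithm~\ref{alg:round} is $\Lambda^C$-regular and has error at most $\sqrt{C_1\epsilon d/N}$.
\end{lemma}

\begin{proof}
Each assertion below about the new vertices holds with probability at least $1-n^{-c}$. For large $C_1$, all singular values of $X_S$ and $X_T$ lie in $[0.96\sqrt N,1.04\sqrt N]$. The third regularity condition is preserved, with $\Lambda+3$ in place of $\Lambda$.

Let $H$ be the kernel of Lemma~\ref{lem:smooth}. The root mean square in the first line of the algorithm is $\|H\|_2+O(n^{-c})$. This follows from Markov's inequality for $f-H$ and Chebyshev's inequality for $H^2$, since $\EE H^4\le CL^8$. Except in the first round, where $H=0$, the normalised predictor is thus $3\Lambda$-regular, and its kernel satisfies
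\begin{equation}\label{eq:norm}
\|H\|_2=1+O(n^{-c}),\qquad \|H-W\|_2\le3\epsilon .
\end{equation}
We fix it, so that only $X_S$ and $X_T$ remain random.

\smallskip
\emph{Step 1: the noise in $D$ is small in every direction.}
Let
\[
z(x)=\big(\chi(f(y(x),a_l))+\psi_0(W(x,x_l))\big)_{l\in S}.
\]
This is the vector $D_{iS}$ of a vertex $i\notin K$ at position $x$. We claim that
\begin{equation}\label{eq:dec}
z(x)=\frac{X_Sx}{\sqrt d}+\xi(x)+\rho(x),\qquad \EE_x\xi\xi^\top\preceq C\epsilon I,\qquad \EE_x|\rho|^2\le Nn^{-c}.
\end{equation}
Put $R=\chi(H)-\gamma_1H+\psi_\eta(W)-\gamma_2W$, where $\gamma_1=\EE\chi'(H)$ and $\gamma_2=\EE\psi_\eta'(W)$. Lemma~\ref{lem:gauss}(a), \eqref{eq:psi} and \eqref{eq:norm} give $\|\gamma_1H\|_2\le n^{-c}$ and $|\gamma_2-1|\le n^{-c}$. Moreover, $\chi$ is $C/\theta$-Lipschitz and $\|\psi_0(W)-\psi_\eta(W)\|_2^2\le C\eta$. Let $R_S(x)=(R(x,x_l))_{l\in S}$. By Lemma~\ref{lem:smooth} and Markov's inequality,
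\[
\EE_x\big|z(x)-X_Sx/\sqrt d-R_S(x)\big|^2\le Nn^{-c}.
\]

We also have $\|R\|_2^2\le C\epsilon$. This is clear in the first round. In later rounds,
\[
\|R\|_2\le\|H-W\|_2+\|\psi_\theta(H)-\psi_\eta(W)\|_2+n^{-c}.
\]
By Lemma~\ref{lem:gauss}(a), we may evaluate the square of the middle term for a Gaussian pair with the same covariance. By \eqref{eq:norm}, such a pair has opposite signs with probability at most $3\epsilon$. The square is therefore at most $C(\epsilon+\theta+\eta)\le C\epsilon$.

Let $\mathcal C=\EE_xR_SR_S^\top$, and let $O$ be its off-diagonal part. By Lemma~\ref{lem:gauss}(c) and Gaussian concentration of $\|R(\cdot,x_l)\|_2$, all diagonal entries of $\mathcal C$ are at most $\beta=C\epsilon$. By the same lemma and Markov's inequality, $\|O\|_F^2\le Nn^{-1/5}$. A unit eigenvector $v$ of $\mathcal C$ with eigenvalue $\lambda>2\beta$ has $v^\top Ov\ge\lambda/2$. These eigenvalues therefore sum to at most $2\|O\|_F^2/\beta$. Let $\Pi$ project onto their eigenvectors. Then \eqref{eq:dec} holds with $\xi=(I-\Pi)R_S$.

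In the same way, the vector $\bar z(x')$ that corresponds to $D_{Tj}$ has a decomposition $X_Tx'/\sqrt d+\bar\xi+\bar\rho$ with the same bounds.

\smallskip
\emph{Step 2: regularity.}
Let $z_1,\dots,z_r$ be i.i.d.\ vectors of dimension at most $n$, with $|z_i|^2\le b$ and second moment matrix $\Sigma$. Put $b'=Cb\log n$. With probability at least $1-1/n$,
\begin{equation}\label{eq:chernoff}
\tfrac12r\Sigma-b'I\preceq\sum_iz_iz_i^\top\preceq2r\Sigma+b'I .
\end{equation}
This is the matrix Chernoff bound \cite{tropp}, applied to $b'I+\sum z_iz_i^\top$ after conjugation by $(b'I+r\Sigma)^{-1/2}$.

For $a\in\RR^{B\cup S\cup T}$, let $D_S(a)=(\chi(f(a|_B,a_l))+\sqrt{\pi/2}\,a(l))_{l\in S}$, and define $D_T(a)$ symmetrically. The new predictor is given by the odd maps
\[
\varphi_{\rm new}=V^\top D_S,\qquad \bar\varphi_{\rm new}=\sqrt d\,\operatorname{diag}(\sigma)^{-1}U^\top D_T .
\]
The matrix with rows $\bar\varphi(a_l)$, $l\in S$, has norm at most $\Lambda^C\sqrt d$. Before planting this follows from \eqref{eq:chernoff}, and planting changes the norm by at most $C\Lambda k$. Hence $D_S$ is $\Lambda^C$-Lipschitz, and it is bounded by $\Lambda^C\sqrt d$ on the cube. Given $X_S$, the rows of $D_{TS}$ indexed by $T\setminus K$ are i.i.d.\ copies of $z(x)$. So \eqref{eq:chernoff} yields
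\[
\tfrac14N\,\EE_xzz^\top\preceq D_{TS}^\top D_{TS}+\Lambda^Cd\,I .
\]
Conjugating by $V$ bounds the second moment matrix of $\varphi_{\rm new}(y(x))$ by $C(\mu^2+\Lambda^Cd)N^{-1}I\preceq\Lambda^CI$. The same argument applies to $\bar\varphi_{\rm new}$, since $2\sqrt d/\mu\le1$.

\smallskip
\emph{Step 3: $M$ nearly inverts the true block.}
Put $W_0=X_TX_S^\top/\sqrt d$ and $Z=D_{TS}-W_0$. The $d$ nonzero singular values of $W_0$ lie in $[0.9\mu,1.1\mu]$. Let $P_0,Q_0$ project onto the column spaces of $X_T,X_S$. Given $X_S$, the quantity $\|ZQ_0\|_F^2$ is a sum of independent terms over $i\in T$, each at most $\Lambda^C(d+|x_i|^2)$. For $i\notin K$, the mean is at most $C\epsilon d$ by \eqref{eq:dec}, and there are at most $k$ other terms. Chebyshev's inequality and the symmetric argument give
\[
\|ZQ_0\|_F^2+\|P_0Z\|_F^2\le C\epsilon Nd .
\]
We now follow Wedin \cite{wedin}. For singular triples $(\sigma,u,v)$ of $D_{TS}$ and $(\sigma_0,u_0,v_0)$ of $W_0$,
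\[
(\sigma^2-\sigma_0^2)\ip{u}{u_0}=\sigma_0\,u^\top Zv_0+\sigma\,u_0^\top Zv .
\]
If $\sigma\notin[\mu/2,2\mu]$ and $\sigma_0>0$, then $|\sigma-\sigma_0|\ge0.4\mu$. Put $P=UU^\top=D_{TS}M$. Summing $\ip{u}{u_0}^2$ over these triples gives $\|(I-P)P_0\|_F^2\le C\epsilon Nd/\mu^2$. Since $W_0=P_0(D_{TS}-Z)$,
\[
W_0MW_0-W_0=-P_0(I-P)P_0W_0-P_0ZMW_0 .
\]
As $\|M\|\le2/\mu$, the right side has squared Frobenius norm at most $C\epsilon Nd$. The left side equals $X_T\Theta X_S^\top/\sqrt d$, where $\Theta=X_S^\top MX_T/\sqrt d-I$. Hence
\begin{equation}\label{eq:theta}
\|\Theta\|_F^2/d\le C\epsilon d/N .
\end{equation}

\emph{Step 4: the error.}
The new prediction is $z(x)^\top M\bar z(x')$. By Step 2, the second moment matrix of $M\bar z$ is at most $\Lambda^Cd^{-1}I$. Dropping $\rho$ thus changes the prediction by at most $n^{-c}$ in $L^2$. The second moment matrix of $z-\rho$ is at most $C(N/d)I$, so dropping $\bar\rho$ afterwards also costs at most $n^{-c}$. After subtracting $W(x,x')$, we are left with
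\[
\frac{x^\top\Theta x'}{\sqrt d}+\frac{\xi^\top MX_Tx'}{\sqrt d}+\frac{x^\top X_S^\top M\bar\xi}{\sqrt d}+\xi^\top M\bar\xi .
\]
The mean square of the first term is the left side of \eqref{eq:theta}. Each of the other three has mean square at most $C\epsilon N\|M\|^2\le C\epsilon d/N$. Since $\epsilon d/N\ge\log^{-4}n$, the squared error is at most $C\epsilon d/N$. This $C$ does not depend on $C_1$, and we take $C_1\ge C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rcn}}\label{sec:final}

We first choose the sizes of the rounds. Put $b=C_3\delta$, where $C_3\ge1$ will depend on $\ell$, and take $c_0=1/(4C_3)$. Let $J\ge1$ be the first index with $b\,2^{(3/2)^J}>1/2$. Set $\epsilon_j=b\,2^{(3/2)^j}$ for $0\le j<J$, and $\epsilon_J=1$. Run the rounds $j=J,J-1,\dots,1$ with
\[
N_j=\lceil C_1d\,\epsilon_j/\epsilon_{j-1}^2\rceil\ge C_1d .
\]
Since $\epsilon_j/\epsilon_{j-1}^2\le(2/b)\,2^{-(3/2)^{j-1}/2}$, they use at most $CC_1n/C_3$ vertices in total. For large $C_3$ they fit in one group. We have $J=O(\log\log\log n)$. Starting from $\Lambda=\log n$, the regularity parameter thus stays below $(\log n)^{C^J}\le e^{\sqrt{\log n}}$.

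By Lemma~\ref{lem:round}, with probability at least $1-n^{-c}$ the final predictor $f_g$ of group $g$ is $e^{\sqrt{\log n}}$-regular and has error at most $\epsilon_0=2b$. In that case call the group \emph{successful}, and let $H_g$ be the kernel of Lemma~\ref{lem:smooth}. Otherwise put $H_g=W$. In both cases, $H_g-W$ is an $L$-kernel with $\|H_g-W\|_2\le3b$, and it depends only on the points of the group.

For $i<j$ outside group $g$, say that $g$ \emph{fails} at $(i,j)$ if it is unsuccessful or $|f_g(a_i,a_j)-H_g(x_i,x_j)|>\theta$. Given typical values of $|x_i|,|x_j|$ and their cosine, this has probability at most $n^{-c_1}$, by Lemma~\ref{lem:smooth} and Markov's inequality. Here $c_1>0$ does not depend on $\ell$. The event is invariant under a simultaneous rotation of all points, so the same bound holds given a typical $(x_i,x_j)$. Under that conditioning, different groups fail independently.

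Take $\ell_0=\lceil3/c_1\rceil$ and $\ell=2\ell_0+3$. Let $\Omega$ be the event that at every pair fewer than $\ell_0$ groups fail and $|W(x_i,x_j)-w_{ij}|\le\theta$. A union bound gives $\PP(\Omega)\to1$. On $\Omega$, more than half of the groups avoid $i,j$ and do not fail there. The median therefore satisfies
\begin{equation}\label{eq:median}
|\hat w_{ij}^{\rm RCN}-w_{ij}|\le2\theta+\sum_{g:\ i,j\notin g}|(H_g-W)(x_i,x_j)| .
\end{equation}

Let $p=2\lceil ru^2\rceil+2$, and condition on the points of group $g$. The sum of $|H_g-W|$ over the pairs of $\mathcal P$ that avoid $g$ is the maximum of at most $2^r$ signed sums. By Lemma~\ref{lem:gauss}(b), its $L^p$ norm is at most $2^{r/p}C\sqrt{pr}\,\delta\le Cru\delta$. Sum over the $\ell$ groups and apply Markov's inequality to the $p$th power. Together with \eqref{eq:median} and $\theta\le\delta$, this proves the tail bound. The last assertion follows with $r=1$, $u=\sqrt{3\log n}$ and a union bound. \qed

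\section{Proofs of the negative results}\label{sec:negative}

Put $m=\lfloor n^{1/10}\rfloor$. We reveal enough information to make the edges inside $[m]$ independent, while leaving an uncertainty of order at least $\delta$ in each $w_{ij}$.

\begin{lemma}\label{lem:decouple}
Let $d\ge n/\log^2n$. On an extension of the probability space of $G(n,d)$, there are a $\sigma$-field $\cF$ and $\cF$-measurable variables $g_e$ and $\lambda_e>0$, indexed by the pairs $e\subset[m]$, with the following properties.
\begin{itemize}
\item[(a)] $\cF$ determines the adjacency of every pair not contained in $[m]$.
\item[(b)] Each $g_e$ is standard normal, and $\max_e\lambda_e\le150/\delta$ w.h.p.
\item[(c)] Resample the edges inside $[m]$, independently given $\cF$, with probabilities $\pi_e=\Phi(\lambda_eg_e)$. This changes the joint law of $\cF$ and the graph by $o(1)$ in total variation.
\item[(d)] If $d\le n^4$, the adjacencies in (a) and the $\pi_e$ can be sampled jointly in polynomial time, up to $o(1)$ in total variation.
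\end{itemize}
\end{lemma}

The proof of (b) is a counting argument in the spirit of the rate-distortion bound of \cite{mz}. The proof of (c) treats one row of the Gram matrix at a time, as in \cite{bg}, and uses the second moment method for Gaussian projections, as in \cite{reeves}.

\begin{proof}
First reveal $x_{m+1},\dots,x_n$. Then, for $i=1,\dots,m$ in turn, do the following. Reveal the signs of $\ip{x_i}{x_l}$ for $l>m$, and the numbers $\ip{b_j}{x_i}$ for $j<i$. Let $\nu_i$ be the conditional law of $x_i$, with mean $\bar b_i$. Draw and reveal $nd+1$ new independent samples from $\nu_i$. Let $b_i$ be the average of the first $nd$, and let $s_i$ be the distance from $b_i$ to the last one.

Let $\cF_i$ be the information available after step $i$, and put $\cF=\cF_m$. Then (a) holds. Later steps depend on $x_i$ only through $\cF_i$. So, given $\cF$, the vectors $x_1,\dots,x_m$ are independent with laws $\nu_1,\dots,\nu_m$. On the other hand, $x_{i+1},\dots,x_m$ are standard Gaussian and independent of $\cF_i$. For $e=\{i,j\}$ with $i<j$, put
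\[
g_e=\ip{b_i}{x_j}/|b_i|,\qquad \lambda_e=|b_i|/s_i .
\]
These variables are $\cF$-measurable, and $g_e$ is standard normal.

\smallskip
(b) The measure $\nu_i$ is a standard Gaussian measure on an affine subspace, restricted to a convex set. Its covariance is thus at most $I$, and $1$-Lipschitz functions deviate from their $\nu_i$-mean by more than $t$ with probability at most $2e^{-t^2/2}$ \cite{ledoux}. We claim that the $\cF_i$-measurable conditions
\begin{equation}\label{eq:good}
\begin{gathered}
|b_i-\bar b_i|\le1,\qquad |b_i|\le3\sqrt d,\\
\Big|s_i-\int|x-b_i|\,d\nu_i(x)\Big|\le m,\qquad \frac{\delta\sqrt d}{50}\le s_i\le5\sqrt d
\end{gathered}
\end{equation}
hold with probability $1-o(1/m)$. Indeed, $\EE|b_i-\bar b_i|^2\le1/n$. Jensen's inequality gives $\EE(|\bar b_i|-\sqrt d)_+^2\le\EE(|x_i|-\sqrt d)^2\le2$. The last sample is unconditionally standard Gaussian. With Markov's inequality and concentration, this proves everything except the lower bound on $s_i$.

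For that bound, condition on $\cF_{i-1}$ and on the numbers $\ip{b_j}{x_i}$, $j<i$. Then the last sample is standard Gaussian on an affine subspace of dimension $d'\ge d-m\ge d/2$. The hyperplanes $x_l^\perp$, $l>m$, cut this subspace into at most
\[
\sum_{j\le d'}\binom nj\le\big(e(1+n/d')\big)^{d'}\le(3e/\delta)^{d'}
\]
cells, and $\bar b_i$ is determined by the cell that contains the sample. Any ball of radius $\delta\sqrt{d'}/30$ has Gaussian measure at most $(\delta\sqrt e/30)^{d'}$, by comparison with its volume. So the sample is within this distance of $\bar b_i$ with probability at most $(e^{3/2}/10)^{d'}\le2^{-d'}$. This proves \eqref{eq:good}, and (b) follows.

\smallskip
(c) Put $\zeta=m^{-3}$ and $u_i=(x_i-b_i)/|x_i-b_i|$. With new independent standard normal variables $\xi_{ij}$, let
\[
Y_{ij}=\sqrt{1-\zeta^2}\,\ip{u_i}{x_j}+\zeta\xi_{ij},\qquad Y_i=(Y_{ij})_{i<j\le m}.
\]
By \eqref{eq:good} and concentration, w.h.p.\ all pairs satisfy
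\[
\big|\ip{x_i}{x_j}-\ip{b_i}{x_j}-s_iY_{ij}\big|\le C(m+\zeta\sqrt d)\log n=o(m^{-5/2}\sqrt d).
\]
Also, w.h.p.\ $|\ip{x_i}{x_j}|\ge m^{-5/2}\sqrt d$ for all $i<j\le m$. Hence, w.h.p., the edges inside $[m]$ are exactly the pairs with $\lambda_eg_e+Y_e\ge0$. It remains to show that the $Y_e$ are close in total variation to independent standard normal variables that are independent of $\cF$.

We expose $Y_{m-1},\dots,Y_1$ in this order. Let $\mathcal L_i$ be the law of $Y_i$ given $\cF$, the vectors $x_{i+1},\dots,x_m$ and the rows already exposed. Let $\mathcal N$ be the standard Gaussian law of the same dimension. By the triangle inequality and convexity, the distance in question is at most $\sum_i\EE\,d_{\rm TV}(\mathcal L_i,\mathcal N)$.

The law $\mathcal L_i$ depends only on $\nu_i$, $b_i$ and $x_{i+1},\dots,x_m$. Fix $\cF_i$ satisfying \eqref{eq:good}. Let $u,u'$ be independent copies of $u_i$ under $\nu_i$, and put $\varrho=(1-\zeta^2)\ip u{u'}$. Form two copies of $Y_i$ from $u$ and $u'$, with the same $x_j$ and independent $\xi_{ij}$. Given $u,u'$, their coordinates are independent standard Gaussian pairs with correlation $\varrho$. Write $\phi_\varrho$ for the density of such a pair and $\phi$ for the normal density. Since $\int\phi_\varrho(y,y)/\phi(y)\,dy=1/(1-\varrho)$, the chi-square divergence satisfies
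\[
1+\EE\big[\chi^2(\mathcal L_i\,\|\,\mathcal N)\mid\cF_i\big]=\EE\,(1-\varrho)^{-(m-i)} .
\]
Given $u'$, a sample $x$ from $\nu_i$ satisfies $|\ip{x-b_i}{u'}|\le m+1$ and $|x-b_i|\ge s_i/2$, except with probability $4e^{-m^2/2}$. In that case $|\varrho|\le4m/s_i$. In all cases $1-\varrho\ge\zeta^2$. Since $s_i\ge n^{1/2-o(1)}$, the expected divergence is at most
\[
Cm^2/s_i+4e^{-m^2/2}\zeta^{-2m}\le n^{-3/10+o(1)} .
\]
As $d_{\rm TV}\le\sqrt{\chi^2}$, the sum over $i$ is at most $m\,n^{-3/20+o(1)}+o(1)=o(1)$.

\smallskip
(d) Generate all the $x_i$ and run the construction. The only step that needs comment is sampling from $\nu_i$. Restricting every $\nu_i$ to the ball of radius $3\sqrt d$ has an exponentially small total cost. W.h.p., every $x_i$ with $i\le m$ has norm at most $2\sqrt d$ and is at distance at least $n^{-3}$ from all hyperplanes $x_l^\perp$, $l>m$. The restricted measure is then a Gaussian measure on an explicit convex body, which has diameter at most $6\sqrt d$ and contains a known ball of radius $n^{-3}$ in its affine hull. Such a log-concave measure can be sampled in polynomial time with total variation error $(nd)^{-3}$ \cite{lv}. There are $m(nd+1)$ samples, so the total error is $o(1)$.
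\end{proof}

In the remaining proofs we plant $K$ uniformly inside $[m]$. After a uniform relabelling of $[n]$, this gives exactly $(G_k(n,d),K)$. At a cost of $o(1)$, we work with the resampled graph of Lemma~\ref{lem:decouple}(c). By part (b), w.h.p.\ all pairs satisfy
\begin{equation}\label{eq:pi}
\log(1/\pi_e)\le2+(150\,g_e/\delta)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
(i) We may assume $2\le k\le\kappa$, which implies $d\ge n/\log^2n$ and $k\le\sqrt m$. Let the estimator see $\cF$. Given $\cF$, let $\mathbb Q$ be the law of the graph on $[m]$ before planting, and put $\pi_K=\prod_{e\subset K}\pi_e$. The edges are independent, so planting $K$ has the same effect as conditioning on $K$ being a clique. The planted law is therefore at most $\mathbb Q/\pi_K$. Since $\binom mk\ge m^{k/2}$,
\begin{equation}\label{eq:change}
\PP\big(\hat K=K,\ \pi_K\ge m^{-k/4}\mid\cF\big)\le\frac{m^{k/4}}{\binom mk}\sum_{K_1}\mathbb Q(\hat K=K_1)\le m^{-k/4}.
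\end{equation}
By \eqref{eq:pi} and Markov's inequality,
\[
\PP(\pi_K<m^{-k/4})\le\frac{Ck^2/\delta^2}{k\log m}+o(1)\le\frac{Ck}{\kappa}+o(1).
\]

(ii) Here $\kappa\to\infty$, so $d\ge n/\log^2n$. We may also assume $d\le n^4$: for all $d\ge n^4$, the graph $G(n,d)$ is within $o(1)$ of the Erd\H{o}s--R\'enyi graph in total variation \cite{bder}. Put
\[
q=\exp\big(-2-6(150/\delta)^2\log k\big).
\]
The assumption $\log k=o(\kappa)$ gives $q=m^{-o(1)}$ and $k=m^{o(1)}$.

Given the input graph on $[m]$, independently sample the adjacencies not inside $[m]$ and the $\pi_e$, using Lemma~\ref{lem:decouple}(d). Treat the pairs $e\subset[m]$ independently. If $\pi_e\ge q$, keep $e$ if it is an input edge, and otherwise add it with probability $(\pi_e-q)/(1-q)$. If $\pi_e<q$, ignore the input and include $e$ with probability $\pi_e$. Finally relabel $[n]$ uniformly, which defines $\iota$.

The pairs not inside $K'$ now appear independently with probabilities $\pi_e$. With probability $1-O(1/k)$, all pairs $e\subset K'$ have $g_e^2\le6\log k$. By \eqref{eq:pi}, w.h.p.\ they all have $\pi_e\ge q$, and then $K'$ remains a clique. Lemma~\ref{lem:decouple}(c) gives the total variation bound. Taking $n=m^{10}$, an algorithm that recovers $K$ would recover $K'$, contrary to Hypothesis~\ref{hyp}.
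\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}(ii) and (iii)]
Conditioning on an event of probability $1/2$ at most doubles the probability of success, so (iii) follows from Theorem~\ref{thm:neg}(i).

For (ii), put $\gamma=\varepsilon/1000$, and note that $\kappa\ge\varepsilon^2$. If $-\gamma\le g_K\le0$ and \eqref{eq:pi} holds, then $\pi_K\le1/2$ and
\[
\log(1/\pi_K)\le2+0.0225\log n\le\tfrac12\log m .
\]
Thus, with probability at least $\frac12(\Phi(\gamma)-\frac12)-o(1)$, the pair $K$ is not a natural edge and $\pi_K\ge m^{-1/2}$. By \eqref{eq:change}, the probability that this happens and $\hat K=K$ is $o(1)$.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

In the dense spherical model, geometry exposes a single false edge up to dimension $n/\sqrt{\log n}$. From there to dimension $n$, the statistical threshold grows like $\kappa$. Under Hypothesis~\ref{hyp}, the polynomial-time threshold grows exponentially in $\kappa$. All of this happens far below the dimension $n^3$ at which the geometry itself becomes undetectable.

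Our thresholds are determined up to constant factors, in $k$ and in $\log k$ respectively. It would be interesting to find the exact exponent of the polynomial-time threshold for $d=\delta n$, and the smallest $\delta$ at which it reaches $1/2$, if there is one. A second question is whether Hypothesis~\ref{hyp} can be replaced by the planted clique conjecture at constant density. Finally, our analysis of the RCN-algorithm uses the symmetry $x\mapsto-x$, which is special to density $1/2$. Sparse graphs and high-dimensional tori will need further ideas.

\end{document}
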